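\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{deft}{Definition}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}

\title{Stopping a L\'evy process at a level of the reward:\\ planes, spheres and cylinders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a L\'evy process in $\R^d$ and $g$ a continuous reward satisfying a standard
integrability condition. We ask when, for every strike $k>0$, the discounted problem with payoff
$g-k$ has a stopping region of the form $\{g\ge c\}$. In this case the solution can be written
through the argmax of the reward along the path.

We prove that this property holds for every isotropic L\'evy process, every discount rate and every
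log-concave reward that is a function of the distance to an affine subspace.

We then prove three converses. For Brownian motion with drift we find all rewards that have the
property at a given rate. At two rates, their level sets in the common exercise range, below the
maximum, must consist of planes, spheres or cylinders. For any L\'evy process with identity
Gaussian covariance, the property at arbitrarily large rates forces a real-analytic reward to be a
function of a linear form or of the distance to an affine subspace. For a subordinate Brownian
motion, one rate forces a $C^1$ reward that vanishes at infinity and has a unique maximum point to
be radial on the stopping regions.
\end{abstract}

\tableofcontents

\section{Introduction}

In \cite{DLT,Mordecki,NS,Surya} optimal stopping problems with increasing rewards were solved for
general random walks and L\'evy processes by means of the running maximum. Lin and Yao \cite{LY}
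proved that a threshold rule solves every such problem with an increasing log-concave reward,
whenever an optimal rule exists. Beyond the one-sided case there are verification theorems
\cite{CST,MO} and, for multidimensional diffusions, integral equations \cite{CCMS}.

Boguslavskaya \cite{B} proposed a way to carry the one-sided method over to non-monotone rewards,
and suggested that it extends to several dimensions. The maximum of the process is replaced by the
position $x+\eta(x)$ at which the \emph{reward} is largest before an exponential time. The reward
is then written as an average, over this position, of a second function, which has to be
co-monotone with the reward. The question left open is for which processes and rewards such a
representation exists. This question is the subject of the present paper.

Let $X$ be a L\'evy process in $\R^d$ started from $0$, and let $q>0$. We consider
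\begin{equation}\label{problem}
V_k(x)=\sup_\tau \E\left(e^{-q\tau}\bigl(g(x+X_\tau)-k\bigr)\right),\qquad k\ge0,
\end{equation}
where $\tau$ runs over all stopping times and the payoff is $0$ on $\{\tau=\infty\}$. As we recall
in Section \ref{sec:def}, co-monotonicity of the representing function means that for every
strike $k>0$ the stopping region has the form $\{g\ge c\}$. We then say that $g$ \emph{has level
rules}. In other words, the current payoff is all that one needs to know in order to stop
optimally.

Our results, under the standing assumptions of Section \ref{sec:def}, are the following.
\begin{itemize}
\item A log-concave function of the distance to an affine subspace has level rules for
\emph{every} isotropic L\'evy process and every $q$ (Theorem \ref{th:ball}). In particular, the
stopping regions of a radial log-concave reward are balls. The L\'evy measure need not have a
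density, be unimodal or have any moments.
\item For Brownian motion with drift we describe all continuous rewards with level rules at a
given rate (Theorem \ref{th:one}). They are built from concave functions of positive $q$-harmonic
functions. Level rules at \emph{two} rates leave only planes, spheres and cylinders as level sets,
in the range of values below the maximum where stopping occurs at both rates (Theorem
\ref{th:two}).
\item Suppose $X$ has identity Gaussian covariance and \emph{arbitrary} drift and jumps. If a
real-analytic $g$ has level rules at arbitrarily large rates, then $g^+$ is a monotone function of
a linear form, or $g$ is a function of the distance to an affine subspace (Theorem \ref{th:jump}).
This covers the polynomials and exponential polynomials for which the method of \cite{B} was
designed.
\item For a subordinate Brownian motion, for example an isotropic stable process, \emph{one} rate
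suffices when $g$ is $C^1$, vanishes at infinity and has a unique maximum point. The stopping
regions are then concentric balls and $g$ is radial on them (Theorem \ref{th:sub}).
\end{itemize}
For bounded analytic log-concave rewards the necessary and the sufficient conditions coincide
(Corollary \ref{cor}).

Several ideas are borrowed. Varying the strike goes back to Whittle \cite{Whittle}, and the
representation by an expected supremum is that of \cite{EF,CST}. The ladder function in Section
\ref{sec:ball} and the comparison of ratios of a log-concave function come from the one-sided
theory \cite{CI2,LY}. There the ladder step has the same law at every point, so the required sign
pattern is easy to read off. For spheres the law depends on the radius, and monotonicity is the
main difficulty. The sufficiency half of Theorem \ref{th:one} is the harmonic function method of
\cite{BL,CI1}. Theorem \ref{th:two} is in the spirit of the results on stationary isothermic
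surfaces \cite{MS}. The proof of Theorem \ref{th:sub} adapts Aleksandrov reflection as it is used
for expanding curvature flows \cite{CG,RS}.

The last two sections before the conclusion contain examples. We do not use the main theorem of
\cite{B}; Section \ref{sec:known} shows that the upper boundary it gives in the two-sided example
of that paper is not optimal.

\section{Definitions}\label{sec:def}

\subsection{Stopping regions}

Throughout, $g:\R^d\to\R$ is continuous and
\[
\inf g\le 0<m:=\sup g\le\infty .
\]
At each rate $q$ under consideration we assume that, for every $R>0$,
\begin{equation}\label{A}
Y_t:=e^{-qt}\sup_{|x|\le R}g^+(x+X_t)\quad\text{satisfies}\quad
\E\sup_tY_t<\infty,\quad \lim_{t\to\infty}Y_t=0\ \text{a.s.}
\end{equation}
This is automatic if $m<\infty$. Replacing $g-k$ by $(g-k)^+$ does not change $V_k$, so $V_k$ is
finite and continuous by dominated convergence. For $0<k<m$ put
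\[
S_k=\{V_k=g-k\},\qquad \tau_k=\inf\{t\ge0:x+X_t\in S_k\},\qquad u_k(x)=\E e^{-q\tau_k}.
\]
By the general theory \cite[Ch.~3]{Shiryaev}, $\tau_k$ is optimal in (\ref{problem}). Hence the
closed set $S_k$ is not empty. It lies in $\{g\ge k\}$, so it is not all of $\R^d$. We also use
the standard fact that the value is unchanged if the filtration is enlarged to one in which the
process still has independent increments.

Let $D=\bigcup_{0<k<m}S_k$. Outside $D$ the reward is never collected and can be lowered without
any effect. Conclusions about the shape of $g$ at a fixed rate can therefore only concern $D$.

\subsection{Level rules and the argmax}

\begin{deft}
The reward $g$ has level rules at rate $q$ if for every $k\in(0,m)$ there is a number $c(k)$ such
that $S_k=\{g\ge c(k)\}$.
\end{deft}

The number $c(k)$ is the value of $g$ on $\partial S_k$, and $k\le c(k)\le m$. Let $e_q$ be an
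independent exponential time of rate $q$. For any reward define
$Q(x)=\sup\{k\in(0,m):x\in S_k\}$, with $\sup\emptyset=0$. The next lemma is a version of known
facts \cite{Whittle,EF}.

\begin{lemma}\label{lem:env}
The function $k\mapsto k+V_k(x)$ is continuous and non-decreasing, $S_k=\{Q\ge k\}$, and
\begin{equation}\label{env}
V_k(x)=\int_k^m u_s(x)\,ds=\E\sup_{t\le e_q}\bigl(Q(x+X_t)-k\bigr)^+ .
\end{equation}
The reward has level rules if and only if $Q$ is a non-decreasing function of $g$.
\end{lemma}

\begin{proof}
As a function of $k$, $V_k(x)$ is a supremum of affine functions with slopes in $[-1,0]$. This
gives the first two claims. Since $\tau_k$ is optimal, $-u_k(x)$ is a subgradient at $k$. By
(\ref{A}), $V_k(x)\to0$ as $k\uparrow m$, and the first equality follows. The second holds because
$u_s(x)=\Prob(\tau_s\le e_q)$ lies between the probabilities that $\sup_{t\le e_q}Q(x+X_t)$ is
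$>s$ and that it is $\ge s$.

Under level rules, $Q(x)=\sup\{k:c(k)\le g(x)\}$. Conversely, if $Q$ is a non-decreasing function
of $g$, then $S_k$ is $\{g\ge c\}$ or $\{g>c\}$ for some $c$. The second case is impossible, since
a non-empty proper closed subset of $\R^d$ is not open.
\end{proof}

Suppose that $g$ has level rules and that the maximum of $g(x+X_t)$ over $t\le e_q$ is attained at
the position $x+\eta(x)$. Then (\ref{env}) becomes
\begin{equation}\label{avg}
V_k(x)=\E\bigl(Q(x+\eta(x))-k\bigr)^+,\qquad g(x)=\E\,Q(x+\eta(x))\quad(x\in D).
\end{equation}
This is the form of solution sought in \cite{B}. The $A$-transform of that paper solves the second
equation when the law of $\eta(x)$ does not depend on $x$.

\subsection{Planes, spheres and cylinders}

A L\'evy process is \emph{isotropic} if its law is invariant under all orthogonal maps. An
\emph{isoparametric coordinate} is a function $r(x)=\theta\cdot x$ with $|\theta|=1$, or
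$r(x)=\dist(x,A)$ with $A$ an affine subspace of codimension at least $2$. Its \emph{tangential
fields} are the generators of the translations orthogonal to $\theta$ in the first case, and of
the translations along $A$ and the rotations about $A$ in the second. Their flows generate a group
that is transitive on each level set of $r$.

We use the theorem of Levi-Civita and Segre \cite[Ch.~3]{CR}: \emph{a connected hypersurface in
$\R^d$ with constant principal curvatures is an open part of a level set of an isoparametric
coordinate.}

\section{Main results. Rewards with level rules}\label{sec:ball}

In this section $f:[0,\infty)\to[0,\infty)$ is continuous, non-increasing and log-concave, with
$f(0)>0=f(\infty)$. For $0\le k<f(0)$ the function $(f-k)^+$ has the same properties, because
$s\mapsto\log(e^s-k)$ is concave and increasing.

\subsection{Auxiliary lemmas}

Let $g(x)=f(|x|)$.

\begin{lemma}\label{lem:ratio}
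Let $y$ lie on the segment $[0,z]$, let $0\le k<g(z)$, and let $|y+\xi|\le|y|$. Then
$|z+\xi|\le|z|$ and
\[
\frac{g(y+\xi)-k}{g(y)-k}\le\frac{g(z+\xi)-k}{g(z)-k}.
\]
\end{lemma}

\begin{proof}
Put $a=|y|-|y+\xi|\ge0$ and $\psi=\log(f-k)$. We have $|z+\xi|\le|y+\xi|+|z|-|y|=|z|-a$. As $\psi$
is concave and non-increasing,
\[
\psi(|y|-a)-\psi(|y|)\le\psi(|z|-a)-\psi(|z|)\le\psi(|z+\xi|)-\psi(|z|).\qedhere
\]
\end{proof}

We first work in discrete time. Let $Z$ be a random walk from $0$ whose steps have a radial
density. Let $0<\beta<1$, and let $N$ be independent of $Z$ with $\Prob(N\ge n)=\beta^n$. Denote
by $P_x$ the first of the points $x+Z_0,\dots,x+Z_N$ that is nearest to the origin. Define
\[
T_x=\inf\{n\ge1:|x+Z_n|<|x|\},\qquad
\widehat Q(x)=\frac{g(x)-\E\beta^{T_x}g(x+Z_{T_x})}{1-\E\beta^{T_x}} .
\]
The function $\widehat Q$ is bounded and radial, $\widehat Q\le g$, and $\widehat Q(0)=g(0)$. It
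has the averaging property
\begin{equation}\label{avgd}
g(x)=\E\,\widehat Q(P_x).
\end{equation}
Indeed, both sides are bounded solutions of
$v(x)=\widehat Q(x)(1-\E\beta^{T_x})+\E\beta^{T_x}v(x+Z_{T_x})$, and this equation has only one
bounded solution since $T_x\ge1$. Put
\[
R=\inf\{|x|:\widehat Q(x)\le0\}\le\infty,\qquad B=\{|x|<R\}.
\]

\begin{lemma}\label{lem:mono}
On $B$ the function $\widehat Q$ is non-increasing in $|x|$.
\end{lemma}

\begin{proof}
Let $r_0\in[0,R]$ be the largest number such that the claim holds on $\{|x|<r_0\}$, and suppose
$r_0<R$. For $r_0<r<R$ put
\begin{align*}
\omega&=\sup\{\widehat Q(z)-\widehat Q(y):|y|\le|z|\le r\},\\
\pi&=\sup_z\Prob\bigl(r_0\le|z+Z_n|\le r\text{ for some }1\le n\le N\bigr).
\end{align*}
We have $\pi\le(1-\beta)^{-1}\sup_z\Prob(r_0\le|z+Z_1|\le r)$. The steps have a density, so we can
fix $r$ so close to $r_0$ that $\pi<1-\beta$. We show that
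\begin{equation}\label{gron}
(1-\beta)\,\omega\le\pi\,\omega .
\end{equation}
This gives $\omega=0$, which contradicts the choice of $r_0$.

Take $z$ with $|z|\le r$, put $i(z)=\inf_{|y|\le|z|}\widehat Q(y)$, and suppose
$\widehat Q(z)>i(z)$. For $\varepsilon>0$ choose $y\in[0,z]$ with
\[
k:=\widehat Q(y)<\min\{i(z)+\varepsilon,\widehat Q(z)\}.
\]
Then $0<k<g(z)$. Write $T=T_y$. The definition of $\widehat Q(y)$ says that
$\E\beta^T(g(y+Z_T)-k)=g(y)-k$. We use the same stopping time from the point $z$. By Lemma
\ref{lem:ratio},
\[
\E\beta^T\bigl(g(z+Z_T)-k\bigr)\ge g(z)-k .
\]
On $\{T\le N\}$ let $P'$ be a point of $z+Z_T,\dots,z+Z_N$ nearest to the origin. Applying
(\ref{avgd}) at $z$ and at $z+Z_T$, we rewrite the last inequality as
\[
0\ge\E\bigl(\widehat Q(P_z)-k;\,T>N\bigr)+\E\bigl(\widehat Q(P_z)-\widehat Q(P');\,T\le N\bigr).
\]
In the first term the integrand is at least $-\varepsilon$, and it equals $\widehat Q(z)-k$ on
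$\{N=0\}$. So this term is at least $(1-\beta)(\widehat Q(z)-k)-\varepsilon$.

In the second term $|P_z|\le|P'|\le|z+Z_T|\le r$. The integrand is non-negative if $|P'|<r_0$, and
at least $-\omega$ otherwise. Since $T\ge1$, this term is at least $-\pi\omega$.

Letting $\varepsilon\downarrow0$ we get $(1-\beta)(\widehat Q(z)-i(z))\le\pi\omega$. The supremum
over $z$ gives (\ref{gron}).
\end{proof}

\begin{lemma}\label{lem:walk}
Let $v(x)=\sup_\tau\E\beta^\tau g(x+Z_\tau)$. Then $v/g$ is non-decreasing in $|x|$ on $\{g>0\}$.
\end{lemma}

\begin{proof}
Write $\mathcal Pv(x)=\beta\,\E v(x+Z_1)$. The function $v$ is radial and continuous, and
$v=\max(g,\mathcal Pv)$. By Lemma \ref{lem:mono},
\[
U(x):=\E(\widehat Q\mathbf 1_B)(P_x)=\E\max_{n\le N}(\widehat Q\mathbf 1_B)(x+Z_n).
\]
The second expression shows that $U\ge\mathcal PU$, with equality outside $B$. By (\ref{avgd}),
$U=g$ on $B$. Thus $U=\max(g,\mathcal PU)$ on $B$.

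Let $|z|>R$ and $g(z)>0$. There is $y\in[0,z]$ with $\widehat Q(y)\le0$, that is,
$\E\beta^{T_y}g(y+Z_{T_y})\ge g(y)$. By Lemma \ref{lem:ratio},
$\E\beta^{T_y}g(z+Z_{T_y})\ge g(z)$. As $T_y\ge1$, this gives $\mathcal Pv(z)\ge g(z)$, which is
also true when $g(z)=0$. So $v=\mathcal Pv$ on $\{|x|>R\}$.

It follows that $|v-U|\le\mathcal P|v-U|$ off the sphere $\{|x|=R\}$. The sphere is a null set,
and therefore $v=U$ off it. In particular $v/g=1$ on $B$.

For $|y|>R$ we have $v(y)=U(y)=\E\beta^\tau g(y+Z_\tau)$, where $\tau$ is the entrance time of
$y+Z$ into $B$. If $y\in[0,z]$ and $g(z)>0$, Lemma \ref{lem:ratio} gives
\[
\frac{v(y)}{g(y)}\le\frac{\E\beta^\tau g(z+Z_\tau)}{g(z)}\le\frac{v(z)}{g(z)} .
\]
The case $|y|=R$ follows by continuity.
\end{proof}

\subsection{The sufficiency theorem}

\begin{theorem}\label{th:ball}
Let $A$ be a proper affine subspace of $\R^d$ and $g(x)=f(\dist(x,A))$, where $f$ is continuous,
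non-increasing and log-concave with $f(0)>0=f(\infty)$. Let $X$ be a L\'evy process whose
projection onto the directions orthogonal to $A$ is isotropic. Then for all $q>0$ and $0\le k<m$
the ratio $V_k/(g-k)$ is a non-decreasing function of $\dist(x,A)$ on $\{g>k\}$. The reward $g$
has level rules at every rate.
\end{theorem}

\begin{proof}
After projecting we may assume $A=\{0\}$. For the first claim we may replace $f$ by $(f-k)^+$ and
take $k=0$.

Let $W$ be an independent standard Brownian motion. Apply Lemma \ref{lem:walk} to
$Z_n=X_{n\delta}+\sqrt\delta\,W_{n\delta}$ with $\beta=e^{-q\delta}$, and call the value
$v_\delta$. Let $\varpi$ be a bounded modulus of continuity of $g$. For a stopping time $\tau$ of
$(X,W)$ put $\tau'=\delta\lceil\tau/\delta\rceil$. The expectations of $e^{-q\tau}g(x+X_\tau)$ and
of $e^{-q\tau'}g(x+X_{\tau'}+\sqrt\delta\,W_{\tau'})$ differ by at most
\[
q\delta m+\E\,\varpi\Bigl(\sup_{s\le\delta}|X_s|\Bigr)
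+\E\sup_te^{-qt}\varpi\bigl(\sqrt\delta\,|W_t|\bigr).
\]
This bound does not depend on $\tau$ and tends to $0$ with $\delta$. Hence $v_\delta\to V_0$, and
the first claim follows.

Consequently $S_s\cap\{g>s\}$ is a centred ball, open or closed, for each $s\in(0,m)$. By Lemma
\ref{lem:env}, $S_k=\bigcap_{0<s<k}(S_s\cap\{g>s\})$. So the closed set $S_k$ is a centred ball.
It contains $\{g=m\}$ and lies in $\{g>0\}$. Since $f$ is strictly decreasing where $0<f<m$, this
ball has the form $\{g\ge c\}$.
\end{proof}

\section{Main results. Level rules force symmetry}

\subsection{Brownian motion with drift}

In this subsection $X$ has generator $L=\frac12\Delta+\gamma\cdot\nabla$. Every non-degenerate
continuous L\'evy process takes this form after a linear change of variables. A function $h$ is
\emph{$q$-harmonic} if $Lh=qh$. Such functions are real-analytic, and a positive one has no local
maximum. Put $O=\{g<m\}$.

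\begin{theorem}\label{th:one}
The reward $g$ has level rules at rate $q$ if and only if there exist
\begin{itemize}
\item a positive $q$-harmonic function $h$ on $O$ and a number $t_0\in[0,\infty)$,
\item a continuous concave non-decreasing function $F\le m$ on $[0,\infty)$, linear on $[0,t_0]$,
with $F(0)=0$,
\end{itemize}
such that $g\le F(h)$ on $O$, with equality where $h>t_0$. They can then be chosen so that, on
$D\cap O$, we have $g=F(h)$ and $h$ is a function of $g$.
\end{theorem}

\begin{proof}
\emph{Necessity.} For $0<k<m$ we have $V_k>0$, and so $c(k)>k$. By continuity of paths, the reward
at time $\tau_k$ is $g(x)\vee c(k)$. Thus $V_k=(g\vee c(k)-k)\,u_k$, and (\ref{env}) gives
\begin{equation}\label{ode}
-\frac{\partial}{\partial k}\log V_k(x)=\frac1{g(x)\vee c(k)-k}\qquad\text{for a.e. }k\in(0,m).
\end{equation}
Taking $x$ with $g(x)$ small, we see that $1/(c(k)-k)$ is locally integrable on $(0,m)$. Choose a
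locally absolutely continuous $w>0$ with $-(\log w)'=1/(c(k)-k)$.

By (\ref{ode}), $V_k(x)/w(k)$ is non-decreasing in $k$, and it is constant on the interval where
$c(k)\ge g(x)$. For $x\in O$ call this constant $h(x)$. The open sets $\{g<c(k)\}$ exhaust $O$,
and $V_k$ is $q$-harmonic on $\{g<c(k)\}$. Hence $h$ is positive and $q$-harmonic on $O$. Define
\[
F(t)=\inf_{0<k<m}\bigl(k+w(k)t\bigr).
\]
This function is continuous, concave and non-decreasing, with $F(0)=0$. Also $F\le m$, because
$w(k)\to0$ as $k\uparrow m$. From $g\le k+V_k\le k+w(k)h$ we get $g\le F(h)$.

Let $x\in D\cap O$ and $k=Q(x)\in(0,m)$. For $s>k$ we have $V_s(x)=w(s)h(x)$. Letting
$s\downarrow k$ gives
\begin{equation}\label{touch}
g(x)=Q(x)+w(Q(x))\,h(x).
\end{equation}
So $g(x)=F(h(x))$. Since $Q$ is a function of $g$, so is $h$ on $D\cap O$.

Let $x\in O\setminus D$. Then $k+w(k)h(x)=k+V_k(x)$ for all $k$, and this is non-decreasing in
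$k$. By convex combination, $k+w(k)t$ is non-decreasing in $k$ for every $t\in[0,h(x)]$. Hence
$F(t)=w(0+)t$ on $[0,h(x)]$.

Let $[0,t_0]$ be the largest initial interval on which $F$ is linear. We have shown that
$h(x)>t_0$ implies $x\in D$, and so $g(x)=F(h(x))$. It remains to check that $t_0<\infty$. If
$m<\infty$, then $F$ is bounded and not zero. If $m=\infty$, then $D\cap O\ne\emptyset$, and by
(\ref{touch}) a line with positive intercept supports $F$ at a positive point. In neither case is
$F$ linear on $[0,\infty)$.

\emph{Sufficiency.} As $h$ has no local maximum, $g=F(h)$ on $\{h\ge t_0\}$. Clearly $\sup F=m$.
We claim that $\kappa:=\lim_{t\to\infty}F(t)/t$ is $0$. Otherwise $m=\infty$, $O=\R^d$ and
$h\le t_0+g^+/\kappa$. By (\ref{A}), $e^{-qt}h(x+X_t)$ would then be a uniformly integrable
martingale with limit $0$, which is impossible.

Fix $k\in(0,m)$. The function $(F(t)-k)/t$ attains a positive maximum $w_k$. Let $t_k$ be its
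smallest maximizer. Then $t_k\ge t_0$, as the function is strictly increasing on $(0,t_0]$. Put
$F_k(t)=w_kt$ for $t\le t_k$ and $F_k(t)=F(t)-k$ for $t\ge t_k$. Define $U=F_k(h)$ on $O$ and
$U=m-k$ outside $O$. Then $g-k\le U\le m-k$, so $U$ is continuous.

The function $F_k$ is concave, non-decreasing and non-negative. On $O$, therefore, $U$ is an
infimum of functions $\alpha+\alpha'h$ with $\alpha,\alpha'\ge0$. Outside $O$ it equals its
maximum. Hence $U$ is $q$-superharmonic on $\R^d$, and $U\ge V_k$.

On $C=\{x\in O:h(x)<t_k\}$ we have $g-k<U<F(t_k)-k$, and $U$ is $q$-harmonic. Outside $C$ we have
$g-k=U\ge F(t_k)-k$. So $U$ is the expected payoff of the exit time from $C$. It follows that
$U=V_k$ and $S_k=\R^d\setminus C=\{g\ge F(t_k)\}$.
\end{proof}

Theorem \ref{th:one} allows many shapes of level sets. A second rate removes nearly all of them,
although $g$ is only assumed continuous.

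\begin{theorem}\label{th:two}
Let $d\ge2$. Suppose $g$ has level rules at two rates $q_1\ne q_2$, with thresholds $c_1,c_2$, and
put
\[
\Omega=\{x:\ c_1(0+)\vee c_2(0+)<g(x)<m\}.
\]
For each connected component $O'$ of $O$ that meets $\Omega$ there is an isoparametric coordinate
$r$ such that $O'\cap\Omega$ is a union of level sets of $r$, and $g$ is constant on each of them.
If $r=\dist(\cdot,A)$, then the drift $\gamma$ is parallel to $A$.
\end{theorem}

Thus $r(x+X_t)$ is a Brownian motion with drift or a Bessel process. If $g$ does not attain its
supremum, then $O=\R^d$, the set $\Omega$ is not empty, and one coordinate serves for all of it.

\begin{proof}
Let $h_i,F_i$ be given by Theorem \ref{th:one}. On $\Omega$ we have $g=F_1(h_1)$, and $h_2$ is a
function of $g$. So $h_2=\Phi(h_1)$ on $\Omega$ for some function $\Phi>0$.

The function $h_1$ is not constant on any open set. Take a point of $O'\cap\Omega$ where
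$\nabla h_1\ne0$. Restricting to a transversal line shows that $\Phi$ is smooth near the value of
$h_1$ at this point. The equation $Lh_2=q_2h_2$ becomes
\[
\tfrac12\Phi''(h_1)|\nabla h_1|^2=q_2\Phi(h_1)-q_1h_1\Phi'(h_1).
\]
If $\Phi$ were affine on an interval, this identity and $q_1\ne q_2$ would force $\Phi=0$ there.
Hence, on a smaller open set, $|\nabla h_1|$ is a smooth positive function of $h_1$. There is then
a smooth strictly increasing function $\rho$ of $h_1$ such that $|\nabla\rho|=1$ and $L\rho$ is a
function of $\rho$.

Let $\Sigma$ be a small connected piece of a level set of $\rho$, with normal $n=\nabla\rho$ and
principal curvatures $\kappa_j$, the eigenvalues of $dn$. For $x\in\Sigma$ and small $s$ we have
$\rho(x+sn(x))=\rho(x)+s$ and
\[
2L\rho(x+sn(x))=\sum_j\frac{\kappa_j(x)}{1+s\kappa_j(x)}+2\gamma\cdot n(x).
\]
So this rational function of $s$ does not depend on $x\in\Sigma$. Its poles and residues determine
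the $\kappa_j$, and its value at infinity determines $\gamma\cdot n$. By the Levi-Civita--Segre
theorem, $\Sigma$ lies in a level set of an isoparametric coordinate $r$. If $r=\dist(\cdot,A)$,
the normals fill an open part of the unit sphere orthogonal to $A$. As $\gamma\cdot n$ is
constant, $\gamma$ is parallel to $A$.

Near $\Sigma$ the function $h_1$ depends only on $r$. The tangential fields of $r$ annihilate it
there, and by analyticity on all of $O'$. Along a flow line of such a field started in
$O'\cap\Omega$, the function $g=F_1(h_1)$ is constant as long as the line stays in $\Omega$. By
the definition of $\Omega$ and the continuity of $g$, the line never leaves $\Omega$, and so it
stays in $O'$. Transitivity on the level sets of $r$ completes the proof.
\end{proof}

\subsection{A Gaussian part and arbitrary jumps}

With jumps the overshoot destroys (\ref{ode}), and we use large rates instead. In this subsection
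$X$ has identity Gaussian covariance, and its drift and L\'evy measure are arbitrary. Any
non-singular covariance is reduced to this by a linear change of variables. We assume (\ref{A}) at
some rate $q_0$, and hence at all larger rates.

\begin{lemma}\label{lem:grad}
Let $g$ be differentiable and $0<k<m$. Suppose that $S_k=\{g\ge c_q\}$ along a sequence of rates
$q\to\infty$. Then $|\nabla g|$ takes at most one non-zero value on $\{g=k\}$.
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt{2q}$. Take $x$ with $g(x)=k$ and $p=|\nabla g(x)|>0$, and set
\[
Z^q_t=\lambda\bigl(g(x+X_{t/\lambda^2})-k\bigr).
\]
The processes $\lambda X_{t/\lambda^2}$ converge in law to a standard Brownian motion, since their
characteristic exponents converge. So $Z^q$ converges in law to $pW$, where $W$ is a standard real
Brownian motion. Let $0\le\ell_q\to\ell\in[0,\infty]$ and $T=\inf\{t:Z^q_t\ge\ell_q\}$. We claim
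that
\begin{equation}\label{lim}
\E\bigl(e^{-T/2}Z^q_T;\,T<\infty\bigr)\longrightarrow\ell e^{-\ell/p},
\end{equation}
where the limit is $0$ if $\ell=\infty$.

We first bound the payoff. Let $X^\circ$ be $X$ without its jumps of size greater than $1$, let
$\zeta$ be the time of the first such jump, and let $\zeta'=\inf\{t:|X^\circ_t|>1\}$. Before
$\zeta\wedge\zeta'$ we have $|g(x+X_t)-k|\le C|X^\circ_t|$. From that time on,
$e^{-qt}g^+(x+X_t)\le e^{-q\zeta}H+e^{-q\zeta'}H'$, where
\[
H=\sup_{s\ge0,\,|y|\le2}e^{-q_0s}g^+(x+y+X_{\zeta+s}-X_{\zeta-})
\]
and $H'$ is defined in the same way with $X_{\zeta'+s}-X_{\zeta'}$. If there are no large jumps,
the term with $H$ is omitted.

The variable $H'$ is independent of $\zeta'$ and integrable by (\ref{A}). The variable $H$ is
independent of $(\zeta,X_{\zeta-})$. By (\ref{A}) it is integrable on the event
$\{\zeta\le1,|X_{\zeta-}|\le M\}$, which has positive probability for large $M$. So it is
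integrable too. Moreover $\E e^{-q\zeta}=O(1/q)$, and Doob's inequality gives
$\E e^{-q\zeta'}\le\E\sup_{t\le e_q}|X^\circ_t|^2=O(1/q)$. Altogether
\[
e^{-t/2}(Z^q_t)^+\le Ce^{-t/2}\bigl|\lambda X^\circ_{t/\lambda^2}\bigr|+R_q\quad\text{for all }t,
\qquad \E R_q=O(1/\lambda).
\]
For $\lambda,n\ge1$ we have $\E\sup_{t\le n}|\lambda X^\circ_{t/\lambda^2}|^2\le C'n^2$. So the
supremum of the first term over $t\ge0$ is bounded in $L^2$, and its supremum over $t\ge n$ tends
to $0$ in $L^2$ as $n\to\infty$, uniformly in $q$.

The payoffs in (\ref{lim}) are therefore uniformly integrable. If $\ell<\infty$, they converge in
law to $\ell e^{-T_\ell/2}$, where $T_\ell$ is the time at which $pW$ hits $\ell$, and
$\E e^{-T_\ell/2}=e^{-\ell/p}$. If $\ell=\infty$, then $T\to\infty$ in probability and the payoffs
tend to $0$. This proves (\ref{lim}).

Now pass to a subsequence, independent of $x$, along which $\lambda(c_q-k)\to\ell$. With
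$\ell_q=\lambda(c_q-k)$ the left side of (\ref{lim}) is $\lambda V_k(x)$. With $\ell_q=p$ it is at
most $\lambda V_k(x)$. Hence $\ell e^{-\ell/p}\ge p/e$, which forces $p=\ell$.
\end{proof}

\begin{theorem}\label{th:jump}
Let $X$ be a L\'evy process in $\R^d$, $d\ge1$, with identity Gaussian covariance. Suppose that
$g$ is real-analytic and has level rules at an unbounded set of rates. Then $g^+$ is a monotone
function of a linear form, or $g$ is a function of the distance to an affine subspace.
\end{theorem}

\begin{proof}
We first show that $g$ is a function of an isoparametric coordinate. For $d=1$ there is nothing to
prove. Otherwise take a point where $0<g<m$ and $\nabla g\ne0$. Near it, $|\nabla g|$ is a
function of $g$ by Lemma \ref{lem:grad}, so the level sets are parallel. Thus, on a small
connected piece $\Sigma$ of a level set with unit normal $n$,
\[
g(x+sn(x))=f(s),\qquad x\in\Sigma,
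\]
for small $s$ and some non-constant $f$. The left side is analytic in $s\in\R$. So $f$ extends
analytically to $\R$, and the identity holds for all $s$.

Differentiating it gives $\nabla g(x+sn)=f'(s)\,n$ whenever $I+s\,dn$ is invertible on the tangent
space, and then for all $s$ by continuity. Differentiate once more, along a principal direction
$v$ with curvature $\kappa$:
\[
(1+s\kappa)\,\nabla^2g(x+sn)\,v=f'(s)\,\kappa\,v .
\]
If $\kappa\ne0$, this shows that $f'(-1/\kappa)=0$. The ordered principal curvatures are therefore
continuous functions on $\Sigma$ with values in a countable set, and so they are constant. By the
Levi-Civita--Segre theorem, $g$ is locally a function of an isoparametric coordinate $r$. By
analyticity the tangential fields of $r$ annihilate $g$ everywhere, so $g$ is a function of $r$ on
$\R^d$.

It remains to consider $g(x)=f(\theta\cdot x)$ with $f^+$ not monotone. Some interval of levels in
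$(0,m)$ is then crossed by $f$ both upwards and downwards. Near a regular value in this interval,
$f$ has an increasing and a decreasing local inverse. By Lemma \ref{lem:grad} their derivatives
are opposite, so their sum is a constant $2s_0$. Hence $f(s)=f(2s_0-s)$ on an interval, and by
analyticity on $\R$. So $g$ is a function of the distance to the hyperplane
$\{\theta\cdot x=s_0\}$.
\end{proof}

\begin{cor}\label{cor}
For a non-constant, bounded, real-analytic and log-concave reward $g$ on $\R^d$ the following are
equivalent.
\begin{enumerate}
\item[(i)] For some L\'evy process with identity Gaussian covariance, $g$ has level rules at an
unbounded set of rates.
\item[(ii)] $g$ is a monotone function of a linear form, or a function of the distance to an
affine subspace.
\item[(iii)] For every isotropic L\'evy process, $g$ has level rules at every rate.
\end{enumerate}
\end{cor}

\begin{proof}
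Theorem \ref{th:jump} shows that (i) implies (ii). Taking Brownian motion shows that (iii) implies
(i). Assume (ii). If $g=f(\dist(\cdot,A))$, log-concavity makes $f$ non-increasing with limit $0$,
and Theorem \ref{th:ball} applies. If $g=f(\theta\cdot x)$ with $f$ increasing, we use \cite{LY}:
for a non-constant, increasing, log-concave and continuous reward and a real L\'evy process with
$\Prob(X_1>0)>0$, the stopping region is a right half-line whenever it is a non-empty proper set.
We apply this to $(f-k)^+$ and $\theta\cdot X$. The remaining case $X\equiv0$ is trivial.
\end{proof}

\subsection{Subordinate Brownian motion at one rate}

Now let $X_t=W_{\sigma_t}$, where $W$ is a standard Brownian motion in $\R^d$ and $\sigma$ is an
independent non-zero subordinator. This class contains the isotropic stable, variance gamma and
normal inverse Gaussian processes. No Gaussian part is required.

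\begin{lemma}\label{lem:pot}
Suppose $m<\infty$ and $S_k$ is compact. Then $V_k(x)=\int G(|x-z|)\,\mu(dz)$ for $x\notin S_k$,
where $\mu$ is a finite non-zero measure on $S_k$, and $G$ is smooth on $(0,\infty)$ with $G'<0$.
\end{lemma}

\begin{proof}
Away from the origin the $q$-resolvent measure of $X$ has the density
\[
G(|z|)=\int_{(0,\infty)}(2\pi s)^{-d/2}e^{-|z|^2/2s}\,\nu(ds),\qquad
\nu(ds)=\int_0^\infty e^{-qt}\Prob(\sigma_t\in ds)\,dt,
\]
which has the stated properties. By \cite[Section II.2]{Bertoin} and the symmetry of $X$, the
measure $u_s(x)\,dx$ is the convolution of the resolvent measure with the capacitary measure
\[
\mu_s=q\int\E\bigl(e^{-q\tau_s};\,x+X_{\tau_s}\in\cdot\,\bigr)\,dx .
\]
For $s\ge k$ this measure is carried by $S_s\subset S_k$, and its mass is at most that of $\mu_k$,
which is finite. Put $\mu=\int_k^m\mu_s\,ds$. Its mass is $q\int V_k\,dx>0$. By (\ref{env}) the
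formula holds almost everywhere outside $S_k$, and both sides are continuous there.
\end{proof}

\begin{theorem}\label{th:sub}
Let $X$ be a subordinate Brownian motion. Suppose that $\limsup_{|x|\to\infty}g(x)\le0$, that $g$
attains its maximum only at $0$, and that $g$ is $C^1$ on $\{0<g<m\}$. If $g$ has level rules at
one rate $q$, then every $S_k$ is a closed ball centred at $0$, possibly of radius $0$, and $g$ is
radial on $D$.
\end{theorem}

\begin{proof}
Fix $k_0\in(0,m)$ with $c(k_0)<m$; otherwise $S_{k_0}=\{0\}$. Fix $\delta>0$. Write $x\prec y$ if
\[
x\ne y\quad\text{and}\quad\frac{y-x}{|y-x|}\cdot\frac{x+y}2\ge\delta .
\]
This says that the ball $\{|z|<\delta\}$ lies on the side of $x$ of the hyperplane bisecting $x$
and $y$. It implies $|x|<|y|$ and $|y|\ge\delta$. Call a level $c$ \emph{good} if
\[
x\prec y\ \text{ and }\ g(y)\ge c\quad\Longrightarrow\quad g(x)\ge g(y).
\]
Every level above a good level is good. Levels close to $m$ are good, since
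$\sup_{|y|\ge\delta}g(y)<m$.

It suffices to prove that $c(k_0)$ is good. Indeed, as $\delta$ is arbitrary, we then have
$g(x)\ge g(y)$ whenever $y\in S_{k_0}$ and $|x|<|y|$. By continuity the same holds for $|x|=|y|$,
and the theorem follows. Let $a\in(0,m)$ be the infimum of the good levels in $[c(k_0),m]$. We
show that some level below $a$ is good. This forces $a=c(k_0)$ and makes $c(k_0)$ good.

\emph{Step 1: if $c(s)$ is good and $x\prec y$, then $u_s(x)\ge u_s(y)$.} Run Brownian motions
from $x$ and $y$ as mirror images in the bisecting hyperplane until they meet, and together
afterwards. Subordinate both by the same $\sigma$. At each time the resulting processes satisfy
$X^x_t=X^y_t$ or $X^x_t\prec X^y_t$. So $X^x_t\in S_s$ whenever $X^y_t\in S_s$.

\emph{Step 2: strict inequalities at the level $a$.} Let $k=\sup\{s:c(s)\le a\}$, so that
$k_0\le k\le a$. By continuity in the strike, $V_k=g-k$ on $\{g\ge a\}$. For $s>k$ the level
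$c(s)$ exceeds $a$ and is good. Choose $k_1\in(a,m)$ such that
$\{g\ge k_1\}\subset\{|z|\le\delta/2\}$. By (\ref{env}) and Step 1,
\begin{equation}\label{pol}
V_k(x)-V_k(y)\ge V_{k_1}(x)-V_{k_1}(y)\qquad\text{for }x\prec y .
\end{equation}
Every point of $S_{k_1}$ is strictly closer to $x$ than to $y$. By Lemma \ref{lem:pot}, the right
side is positive if $x,y\notin S_{k_1}$. Hence
\begin{equation}\label{nopair}
\text{there is no pair }x\prec y\text{ with }g(x)=g(y)=a .
\end{equation}
Next let $g(y)=a$, $|\theta|=1$ and $\theta\cdot y\ge\delta$. Then $y\prec y+t\theta$ for $t>0$.
Since $V_k\ge g-k$ with equality at $y$, (\ref{pol}) gives
\[
g(y+t\theta)-g(y)\le V_k(y+t\theta)-V_k(y)\le V_{k_1}(y+t\theta)-V_{k_1}(y).
\]
We have $\theta\cdot(y-z)>0$ for $z\in S_{k_1}$, so Lemma \ref{lem:pot} yields
\begin{equation}\label{hopf}
\theta\cdot\nabla g(y)\le\theta\cdot\nabla V_{k_1}(y)<0 .
\end{equation}

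\emph{Step 3.} Suppose no level below $a$ is good. All levels above $a$ are good, so there are
$x_n\prec y_n$ with $g(x_n)<g(y_n)$ and $g(y_n)\to a$. These points stay bounded because $a>0$.
Along a subsequence, $x_n\to x$, $y_n\to y$ and $(y_n-x_n)/|y_n-x_n|\to\theta$. Then
$g(x)\le g(y)=a$ and $\theta\cdot y\ge\delta$, so (\ref{hopf}) holds.

If $x=y$, the mean value theorem and the continuity of $\nabla g$ give
$\theta\cdot\nabla g(y)\ge0$. This contradicts (\ref{hopf}).

If $x\ne y$, then $x\prec y$, and also $x+t\theta\prec y-t\theta$ for small $t>0$. By (\ref{hopf})
we have $g(y-t\theta)>a$, and therefore $g(x+t\theta)>a$. Letting $t\downarrow0$ gives $g(x)=a$.
This contradicts (\ref{nopair}).
\end{proof}

\section{Known examples revisited}\label{sec:known}

\subsection{The two-sided problem}

In \cite{B} the process is a standard real Brownian motion and $g(x)=e^{ax}+e^{-bx}-2$, with
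$0<b<a<\lambda=\sqrt{2q}$. Suppose $g$ had level rules. In Theorem \ref{th:one} we would have
$h=C_1e^{\lambda x}+C_2e^{-\lambda x}$, with $C_1,C_2>0$ because $g$ is unbounded in both
directions. Then $g=F(h)$ would be symmetric about a point for large $|x|$, which is false since
$a\ne b$. So $g$ has no level rules.

The upper boundary $x^*$ proposed in \cite{B} solves $g'(x^*)=\lambda g(x^*)$. The function
$e^{\lambda x}V_0(x)$ is concave in the variable $e^{2\lambda x}$. If $V_0(x^*)=g(x^*)$, this
function would lie below its tangent at $x^*$, and so
$g(x)\le V_0(x)\le g(x^*)e^{\lambda(x-x^*)}$ for all $x$. This fails as $x\to-\infty$. Hence $x^*$
lies in the continuation region.

\subsection{The basket call}

Let $g(x)=e^{x_1}+\dots+e^{x_d}$ with $d\ge2$. The gradient of $g$ never vanishes and does not
have a constant direction. So in no linear coordinates is $g$ a function of a linear form or of
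the distance to an affine subspace. Consider any L\'evy process with a non-singular Gaussian
covariance for which (\ref{A}) holds at some rate. By Theorem \ref{th:jump}, at every sufficiently
large rate there is a strike whose exercise region is not given by a threshold on the value of the
basket. Without jumps, Theorem \ref{th:two} gives the same conclusion at all rates satisfying
(\ref{A}), with at most one exception. Related negative results for geometric Brownian motions are
in \cite{CI1,NR}.

\section{New examples}

\subsection{Radial rewards}

Theorem \ref{th:ball} applies to $e^{-|x|^p}$ with $p\ge1$, and to $((1-|x|^2)^+)^\nu$ with
$\nu>0$. For every isotropic L\'evy process and every $k\in(0,1)$ it is optimal to stop on
entering a ball. This includes processes whose jumps all have the same length.

\subsection{A reward with level rules at exactly one rate}

For standard planar Brownian motion let
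\[
h(x)=\tfrac12(\cosh\lambda x_1+\cosh\lambda x_2),\qquad g=\log h .
\]
At $q=\lambda^2/2$, Theorem \ref{th:one} applies with $t_0=e$, $F(t)=t/e$ for $t\le e$ and
$F(t)=\log t$ for $t\ge e$. Its proof gives $S_k=\{g\ge k+1\}$, and $V_k=e^{-k-1}h$ outside $S_k$.
The level sets of $g$ are bounded and are not circles. By Theorem \ref{th:two}, $g$ has level
rules at no other rate. Thus that theorem needs both rates.

\subsection{A reward with a flat top}

For standard Brownian motion in $\R^d$, $d\ge2$, let $h(x)=\E e^{-q\tau}$, where $\tau$ is the
entrance time of $x+X$ into a closed cube. The reward $g=\sqrt h$ has level rules at rate $q$, by
Theorem \ref{th:one} with $F(t)=\min(\sqrt t,1)$. Its maximum set is the cube, so it is not
radial on $D$. Thus Theorem \ref{th:sub} needs the maximum point to be unique.

\section{Conclusion and further development}

The argmax method, in the form (\ref{env})--(\ref{avg}), solves the stopping problem for radial
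and cylindrical log-concave rewards under every isotropic L\'evy process, in every dimension. In
the three settings of Theorems \ref{th:two}, \ref{th:jump} and \ref{th:sub}, it can only work when
the relevant level sets are planes, spheres or cylinders.

Several questions remain open. Theorem \ref{th:jump} constrains the reward, and we have not shown
that the jumps of the process must share its symmetry. We do not know whether differentiability
can be dropped from Theorem \ref{th:sub}. Finally, we have no converse for processes without a
non-singular Gaussian part, other than subordinate Brownian motions.

\end{document}
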